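# How Many Judge Calls Does Bridge Need? Efficient Inference and the Price of a Finite Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The `Bridge` model of Maia Polo et al. (2025) relates human ratings to the latent score of an LLM judge. When the judge reasons before rating, this score must be estimated from repeated calls. Their main theorem gives efficient inference from $n$ human labels if the number $m_n$ of calls per item satisfies $m_n/n\to\infty$. We obtain the same limit law whenever the *average* number of calls per item tends to infinity, however slowly, and we show that this condition is necessary. Two calls per item on average already give valid root-$n$ confidence intervals, and the latent scores may be unbounded. We then determine the price of a finite budget $m$. Under smoothness and tail conditions, the smallest asymptotic variance over all adaptive querying schemes is $V+(\kappa+o(1))/m$, where $V$ is the variance with known scores and $\kappa$ is explicit. For judges that are often nearly deterministic, we identify a transition to a slower power of $m$.

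## 1 Introduction

LLM judges are cheaper than human annotators, but the two disagree in systematic ways. `Bridge` [17] measures the disagreement through an ordinal regression of human ratings on the judge's latent score and on covariates such as response length. Its coefficients $(\beta,\gamma)$ describe the judge's scale and biases relative to humans.

With chain-of-thought (CoT) prompting, the latent score is estimated from $m_n$ sampled ratings per item. The main theorem of [17] states that
$$\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathcal N\big(0,\mathcal I(\theta^*)^{-1}\big)\qquad\text{if } n/m_n\to0,$$
for bounded scores. An extension there allows $n/m_n$ to have a finite limit. Both versions require at least order $n^2$ calls, whereas the experiments in [17] use 50 calls per item on thousands of items.

We keep the model and treat $nm_n$ as a total budget that may be spread unevenly over items. We also replace the plug-in likelihood by an exactly unbiased estimate of a weighted likelihood. Our contributions are:

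1. **A sharp budget condition.** The limit law above holds whenever $m_n\to\infty$, with no bound on the scores, and any constant budget $m\ge2$ gives root-$n$ asymptotic normality (Theorem 1). When the scores have a smooth density, no regular procedure reaches that limit law unless $m_n\to\infty$ (Theorem 2).
2. **The leading constant in the loss of efficiency.** We prove a lower bound for all adaptive querying schemes and attain its constant with a data-driven procedure (Theorems 2 and 3). The constant includes the cost of learning the judge's cutoffs.
3. **A transition at $|\beta|=2$.** With bounded covariates, the loss has order $1/m$ for every smooth score distribution if $|\beta|<2$. If $|\beta|>2$ it can be larger, and we find its exponent for scores with exponential tails (Theorem 4).

### 1.1 Related work

Plugging a noisy regressor into a regression causes bias, both for classical measurement error [20] and for variables generated by machine learning [1]. Replacing the likelihood by a conditionally unbiased estimate is the corrected-score idea of Nakamura [18].

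The scores can also be viewed as incidental parameters in a panel of length $m$. Corrections of fixed order [5, 13] need $m$ to grow as a power of $n$. Building on [8], Beyhum et al. [2] obtain a bias that is exponentially small in $m$, with a focus on average effects. This is the strongest such result we know. Its bias bound becomes negligible when $m$ is a large multiple of $\log n$. Theorem 1 requires no growth rate at all.

Our debiasing device is known. It is randomized multilevel Monte Carlo [19] with the antithetic differences of Blanchet and Glynn [3]; see [4, 21] for optimization and nested expectations. Random numbers of noisy copies are also used for learning in [6]. The `Bridge` likelihood is singular as a function of the rating probabilities, so Theorem 1 combines this device with a weight. The advantage of unequal replication has recently been shown for other targets [9], and adaptive replication is studied in [15, 16]. Those works concern rates rather than efficiency constants.

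To our knowledge, Theorems 2–4 are new. Their proofs use Neyman allocation [14], a duality in the spirit of Elfving [10], and an integration by parts related to the van Trees inequality [11].

## 2 Problem setup

Item $i\le n$ has a human rating $Y_i\in\{0,\dots,K\}$, covariates $X_i\in\mathbb R^d$ and an unobserved judge score $Z_i$. Write $\xi=(Y,X,Z)$, and let $G$ be the unknown law of $(X,Z)$. Each call to the judge returns a fresh rating $L$. With $\sigma$ the logistic function, the model of [17] is
$$\Pr(L\ge q\mid\xi)=\mu_q(Z):=\sigma(Z-\eta_q),\qquad \Pr(Y\ge q\mid X,Z)=\sigma\Big(\frac{Z-\gamma^\top X}{\beta}-\alpha_q\Big) \tag{1}$$
for $q=1,\dots,K$. The cutoffs $0=\eta_1<\dots<\eta_K$ and $\alpha_1<\dots<\alpha_K$ are unknown.

The parameter is $\theta=(\alpha,\beta,\gamma)$. We mostly use the coordinates $\vartheta=(\alpha,b,-b\gamma)$ with $b=1/\beta$, in the open convex set $\Theta=\{\alpha_1<\dots<\alpha_K\}\times\mathbb R^{1+d}$. Stars denote true values. Put
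$$\ell_\vartheta(y,x,z)=\log\Pr\nolimits_\vartheta(Y=y\mid x,z),\qquad s=\nabla\ell_{\vartheta^*},\qquad \mathcal I=\mathbb E[ss^\top].$$
We write $\mathcal I(\theta^*)$ for the same information in the coordinates $\theta$. A dot denotes differentiation in $z$.

A *procedure with budget $m_n$* sees all pairs $(Y_i,X_i)$ and then makes at most $nm_n$ calls. It may choose each item to query using everything seen so far and independent randomization.

A *local sequence* is a sequence $(\vartheta_n,\eta_n)=(\vartheta^*,\eta^*)+O(n^{-1/2})$, with $G$ fixed. A procedure estimating $\psi(\vartheta)$ is *regular* with limit $\mathcal L$ if $\sqrt n(\hat\psi-\psi(\vartheta_n))\Rightarrow\mathcal L$ along every local sequence.

## 3 `Bridge` under a budget

### 3.1 Sampling scheme and fitting

**The multilevel estimate.** Encode a rating as $B=(\mathbf 1\{L\ge q\})_{q\le K}$, which has conditional mean $\mu(Z)$. Fix $k\ge1$ and let $\bar B$ be the mean of $k$ draws. Activate each level $l\ge1$ independently with probability $\epsilon_l=k^{-1/2}2^{-5l/4}/6$. At an active level, draw two fresh batches of size $k2^{l-1}$, with means $B_l'$ and $B_l''$. Following [3, 19], define
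$$U_kf=f(\bar B)+\sum_{l\text{ active}}\frac1{\epsilon_l}\Big[f\Big(\frac{B_l'+B_l''}2\Big)-\frac{f(B_l')+f(B_l'')}2\Big]. \tag{2}$$
The same draws serve for every $f$. A function of one variable is applied to the first coordinate, whose mean is $p=\sigma(Z)$.

**The weight.** The log-likelihood is not smooth at $p=0$ or $p=1$. We multiply it by
$$\omega_\varepsilon(x,z)=\frac1{1+\varepsilon(1+|x|)^3\cosh 3z}.$$
The weight does not involve $Y$, so the weighted score still has mean zero.

> **Model fitting with budget $m_n\ge2$**
>
> 1. Set $k=\lfloor m_n/2\rfloor$ and $\varepsilon=\max\{k^{-1/4},1/\log n\}$. Collect the draws in (2) independently for each item.
> 2. Let $\Lambda_i(\vartheta)$ be $U_k$ applied to $p\mapsto(\omega_\varepsilon\ell_\vartheta)(Y_i,X_i,\sigma^{-1}(p))$, extended by zero at $p=0,1$.
> 3. Among the stationary points of $\sum_i\Lambda_i$, return the point $\hat\vartheta$ minimizing $N(\vartheta)=|\vartheta|+\sum_{q<K}(\alpha_{q+1}-\alpha_q)^{-1}$. Convert it to $\hat\theta$.

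All our procedures stop and return a default value if they would exceed the budget or if a step is undefined. These events have probability tending to zero. The scheme above uses no feedback, so all its calls can be submitted in one batch.

### 3.2 Asymptotic distribution of the estimator

Conditions are stated in Appendix A.1. Condition 1 asks only for the model and a finite, nonsingular information matrix.

**Theorem 1 (Asymptotic normality at any budget).** *Under Condition 1, the estimator of Section 3.1 satisfies the following.*

*(a) If $m_n\to\infty$, it is regular and $\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\mathcal I(\theta^*)^{-1})$. In particular,*
$$\sqrt n\begin{pmatrix}\hat\beta-\beta^*\\ \hat\gamma-\gamma^*\end{pmatrix}\Rightarrow\mathcal N\big(0,\{\mathcal I(\theta^*)^{-1}\}_{(\beta,\gamma)}\big).$$

*(b) If $m_n=m\ge2$ is constant, it is regular with a centered, nonsingular normal limit.*

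*In both cases $\hat H^{-1}\hat\Sigma\hat H^{-1}$ consistently estimates the asymptotic covariance of $\hat\vartheta$, where*
$$\hat H=-\frac1n\sum_i\nabla^2\Lambda_i(\hat\vartheta),\qquad \hat\Sigma=\frac1n\sum_i\nabla\Lambda_i(\hat\vartheta)\nabla\Lambda_i(\hat\vartheta)^\top.$$

Confidence intervals and tests for the gaps $\gamma_j$ follow by the delta method.

**Why the calls must be uneven.** A constant cap of $m$ calls on each item can destroy identification, by an argument like that of Chamberlain [7]. Take $K=1$, no covariates and $b^*\notin\mathbb Z$. Given $z$, the probability of human rating $y$ and $j$ positive judge ratings is a constant times $e^{(j+b^*y)z}$, times a factor common to all $(y,j)$. These $2m+2$ functions are linearly independent, so their matrix of values at some $2m+2$ points is invertible. Let $G$ be uniform on those points. For every $\vartheta$ near $\vartheta^*$, solving a linear system gives positive weights on the same points that reproduce the observed law.

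### 3.3 The price of a finite budget

Fix a scalar target $\psi$, such as $\beta$ or $\gamma_j$, that is continuously differentiable near $\vartheta^*$ with nonzero gradient. If the scores were known, its efficient influence function and variance would be
$$\phi=v^\top s,\qquad V=\mathbb E\phi^2,\qquad\text{where } v=\mathcal I^{-1}\nabla\psi(\vartheta^*).$$
Let $V(m)$ be the infimum of the variance of the limit law over all regular procedures with constant budget $m$.

The empirical cumulative logits of the judge's ratings have asymptotic covariance
$$\Omega(z)=D^{-1}\operatorname{Cov}(B\mid Z=z)D^{-1},\qquad D=\operatorname{diag}\big(\mu_q(1-\mu_q)\big).$$
Write $|h|_\Omega=(h^\top\Omega(Z)h)^{1/2}$. Define $\kappa\in[0,\infty]$ by
$$\sqrt\kappa=\inf\Big\{\mathbb E|h(\xi)|_\Omega:\ \sum_{q=1}^Kh_q=\dot\phi,\quad \mathbb Eh_q=0\text{ for }2\le q\le K\Big\}, \tag{3}$$
where $h$ ranges over measurable $\mathbb R^K$-valued functions. The first constraint distributes the sensitivity $\dot\phi$ among the $K$ logits. The second removes first-order dependence on the unknown cutoffs. For binary ratings,
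$$\kappa=\big(\mathbb E\big[2\cosh(Z/2)\,|\dot\phi|\big]\big)^2.$$

**Theorem 2 (Lower bound for all querying schemes).** *Under Conditions 1 and 2, $\kappa>0$. For every $\kappa'\in(0,\kappa)$ there is $m_0<\infty$ such that*
$$V(m)\ge V+\frac{\kappa'}{m+m_0}\qquad\text{for all }m>0.$$
*Moreover, a regular procedure with budget $m_n$ and limit $\mathcal N(0,V)$ exists if and only if $m_n\to\infty$.*

The lower bound applies even to procedures that know $G$.

**Theorem 3 (The constant is attained).** *Under Conditions 1 and 3, $\kappa<\infty$. For all large $m$, the procedure of Appendix A.2, which is specified by $m$ and $\psi$ alone, is regular with a centered normal limit of variance at most $V+(\kappa+o(1))/m$. If Condition 2 also holds, then*
$$V(m)=V+\frac{\kappa+o(1)}m\qquad(m\to\infty).$$

**Nearly deterministic judges.** An item with large $|Z|$ needs about $e^{|Z|}$ calls before the judge ever changes its rating. Whether such items matter depends on $\beta$. Let $v_b$ be the $b$-coordinate of $v$. It is nonzero when $\psi=\beta$, for example.

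**Theorem 4 (Transition).** *Assume Conditions 1 and 2, that $X$ is bounded, and that $v_b\ne0$.*

*(a) If $|\beta^*|\ne2$, then $m(V(m)-V)\to\kappa$, and*
$$\kappa<\infty\iff\mathbb E\big[|Z|\,e^{(1/2-1/|\beta^*|)|Z|}\big]<\infty.$$
*In particular, $\kappa$ is always finite when $|\beta^*|<2$.*

*(b) Suppose the density $g$ of $Z$ given $X$ satisfies $g(z\mid x)\asymp e^{-\nu|z|}$ and $|\dot g|\le Cg$, uniformly in $x$. If $\nu_*:=\nu+1/|\beta^*|<1/2$, then for large $m$*
$$c\,m^{-\nu_*/(1-\nu_*)}\le V(m)-V\le C(\log m)^2\,m^{-\nu_*/(1-\nu_*)}.$$

The density assumption in (b) holds, for example, if $\sigma(Z)\sim\mathrm{Beta}(\nu,\nu)$ independently of $X$.

## 4 Discussion

For efficient inference in `Bridge`, the total number of judge calls need only grow faster than the number of human labels. At a fixed ratio $m$, and under the conditions of Theorem 3, the unavoidable relative loss is $\kappa/(mV)$ to first order.

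**Limitations.** Our results concern new estimators and sampling schemes, and make no claim about the plug-in estimator of [17]. They assume that (1) is correct. We report no experiments, and the procedure of Appendix A.2 is designed for its proof rather than for moderate sample sizes.

**Future work.** The exact value of $V(m)$ at a given finite $m$ remains open. Theorem 4(b) leaves a logarithmic gap, and its upper bound uses a truncation tuned to $\nu_*$. It would also be useful to combine these schemes with stochastic-gradient fitting, as in [12].

## References

[1] L. Battaglia, T. Christensen, S. Hansen, S. Sacher. Inference for regression with variables generated by AI or machine learning. arXiv:2402.15585, 2024.

[2] J. Beyhum, G. Dhaene, C. Pakel, M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.

[3] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

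[4] J. Blanchet, P. Glynn, Y. Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

[5] S. Bonhomme, K. Jochmans, M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Cemmap working paper CWP05/25, 2025. See also arXiv:2609.31561.

[6] N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Online learning of noisy data. *IEEE Transactions on Information Theory*, 2011.

[7] G. Chamberlain. Binary response models for panel data: identification and information. *Econometrica*, 2010.

[8] G. Dhaene, M. Weidner. Approximate functional differencing. arXiv:2301.13736, 2023.

[9] Replication counts for estimating a distribution of means. arXiv:2612.50815.

[10] G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 1952.

[11] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

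[12] T. Goda, W. Kitade. Constructing unbiased gradient estimators with finite variance for conditional stochastic optimization. *Mathematics and Computers in Simulation*, 2023.

[13] J. Hahn, W. Newey. Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, 2004.

[14] J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 1934.

[15] J. C. H. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[16] Z. Lin et al. How deep should we retest? A precision phase transition in learning from repeated feedback. arXiv:2612.27957, 2026.

[17] F. Maia Polo, X. Wang, M. Yurochkin, G. Xu, M. Banerjee, Y. Sun. Bridging human and LLM judgments: understanding and narrowing the gap. *NeurIPS*, 2025. arXiv:2508.12792.

[18] T. Nakamura. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika*, 1990.

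[19] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[20] L. Stefanski, R. Carroll. Covariate measurement error in logistic regression. *Annals of Statistics*, 1985.

[21] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095, 2023.

[22] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Additional theoretical results and proofs

### A.1 Conditions

**Condition 1.** The triples $\xi_i$ are i.i.d. Given all of them, the judge's draws are independent. Model (1) holds with $\beta^*\ne0$, and $\mathcal I$ is finite and positive definite.

**Condition 2.** We have $\mathbb E|X|^2<\infty$. Given $X=x$, the score $Z$ has a density $g(\cdot\mid x)$ whose square root is locally absolutely continuous on $\mathbb R$, and $\mathbb E\int(\partial_z\sqrt{g(z\mid X)})^2dz<\infty$.

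**Condition 3.** At least one of the following holds:

- (i) $\mathbb E|X|^3<\infty$ and $\mathbb E[(1+|X|+|Z|)e^{|Z|/2}]<\infty$;
- (ii) $X$ is bounded and $\mathbb E\int_0^{|Z|}(1+u)e^{(1/2-|b^*|)u}du<\infty$.

### A.2 The procedure of Theorem 3

Let $k=\lfloor m^{1/3}\rfloor$, $r=\lceil\log\log m\rceil$ and $R=\lfloor m\rfloor$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(z-j)=1$. We use one *core* piece $\chi_0=\sum_{|j|\le r}\chi(\cdot-j)$ and *tail* pieces $\chi_j=\chi(\cdot-j)$ for $r<|j|\le R$. The weight is
$$\omega(x,z)=\mathbf 1\{|x|\le m\}\sum_j\chi_j(z).$$
Items with $|X|>m$ receive no calls and contribute zero to every sum.

**Screening.** Every other item first receives $k^2$ calls. Let $\tilde p$ be the fraction with $L\ge1$. The item's *stratum* $S$ records $Y$, $\tilde p$ and the cube containing $X$ in a grid of side $1/k$. The number of strata is at most polynomial in $m$.

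**Probes.** A probe of type $j$ uses fresh draws and returns a linear functional $T_j[F]$ of smooth functions $F(y,x,z)$. The functions $F_j$ below are extended by zero at $0$ and $1$.

- *Core.* Define $F_0$ by $F_0(\sigma(z))=\chi_0(z)F(Y,X,z)$, and set $T_0[F]=U_kF_0-F_0(\tilde p)$. From the same draws, also return $\Pi(\eta)=(U_kP_q(\cdot;\eta))_{2\le q\le K}$, where
$$P_q(\mu;\eta)=e^{\eta_q}\mu_q(1-\mu_1)-\mu_1(1-\mu_q).$$
These polynomials vanish at $\mu(z)$ when $\eta$ is the true cutoff vector.
- *Tail.* For $j>r$, a *block* is the indicator that $\lceil e^j\rceil$ successive ratings all satisfy $L\ge1$. Sampling stops at the first violation. The block has mean $\pi_j(z)=\sigma(z)^{\lceil e^j\rceil}$. For $j<-r$, use the event $L=0$, so that $\pi_j(z)=\pi_{-j}(-z)$. Define $F_j$ by $F_j(\pi_j(z))=\chi_j(z)F(Y,X,z)$. Set $T_j[F]=U_1F_j$, with independent blocks as the draws in (2).

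**The estimator for a given plan.** A *plan* consists of intensities $\rho_{aj}>0$ and vectors $w_a\in\mathbb R^{K-1}$, indexed by strata $a$ and pieces $j$. An item in stratum $a$ receives an independent Poisson$(\rho_{aj})$ number of probes of each type $j$. Put
$$\Lambda_i(\vartheta)=(\ell_\vartheta)_0(\tilde p_i)+\sum_j\frac1{\rho_{aj}}\sum_{\text{probes of type }j}T_j[\ell_\vartheta],\qquad W_i(\eta)=\frac1{\rho_{a0}}\sum_{\text{core probes}}w_a^\top\Pi(\eta).$$
Compute $\hat\vartheta$ as in step 3 of Section 3.1. From the first two screening ratings $L_i,L_i'$, compute
$$e^{\hat\eta_q}=\frac{\sum_i\mathbf 1\{L_i\ge1,\ L_i'<q\}}{\sum_i\mathbf 1\{L_i\ge q,\ L_i'=0\}}.$$
The estimator $\hat\psi$ is $\psi(\hat\vartheta)$ plus the average of the $W_i(\hat\eta)$.

**The target plan.** Let $H_m=\mathbb E[\omega ss^\top]$, which is positive definite for large $m$. Let $\phi_m=\nabla\psi(\vartheta^*)^\top H_m^{-1}s$ and
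$$T_j^w=T_j[\phi_m]+\mathbf 1\{j=0\}\,w_S^\top\Pi(\eta^*).$$
Writing $\mathbb E_a[\cdot]=\mathbb E[\,\cdot\,\mathbf 1\{S=a\}]$, define
$$Q_{aj}(w)=\mathbb E_a(T_j^w)^2,\qquad c_{aj}=\mathbb E_a[\text{calls used by one probe of type }j],\qquad d_{aq}=\mathbb E_a[\mu_1(1-\mu_q)].$$
With $\tau=e^{-3m}$, put
$$\mathcal K(w)=\sum_{a,j}\sqrt{(c_{aj}+\tau)(Q_{aj}(w)+\tau)}.$$
Let $w^*$ minimize $\mathcal K(w)+\tau|w|^2$ subject to
$$\sum_aw_{aq}d_{aq}=0\qquad(2\le q\le K), \tag{4}$$
and set
$$\rho^*_{aj}=\frac{m-k^2-1}{\mathcal K(w^*)}\sqrt{\frac{Q_{aj}(w^*)+\tau}{c_{aj}+\tau}}. \tag{5}$$

**Learning the plan.** Screen the first $\lfloor\sqrt n\rfloor$ items and give each exactly one probe of every type. Use the formulas above with $\rho_{aj}=1$ to estimate $\vartheta$ and $\eta$, and use the negative average Hessian to estimate $H_m$. Then estimate $Q_{aj}$, $c_{aj}$ and $d_{aq}$ by sample averages. For $d_{aq}$, apply $U_k$ to the polynomial $\mu_1(1-\mu_q)$. Compute the plan from these estimates and run it on the remaining items.

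### A.3 Proofs

Constants $c,C>0$ may depend on the true law and on fixed functions or compact sets. Unless $m$ is explicitly held fixed, they do not depend on $n,m,k,j$ or $\varepsilon$. We write $\mathbb E_n$ for expectation along a local sequence and $\|\cdot\|_p$ for the $L^p$ norm.

#### A.3.1 Preliminaries

Let $\mathbf x_q=(-e_q,z,x)$ and $u_q=\vartheta^\top\mathbf x_q$. Then
$$\ell_\vartheta(y,x,z)=\log\sigma(u_y)+\log\sigma(-u_{y+1})+\log(1-e^{\alpha_y-\alpha_{y+1}}), \tag{6}$$
where terms containing the index $0$ or $K+1$ are omitted. Thus $\ell_\vartheta$ is concave in $\vartheta$, and the null space of its Hessian does not depend on $\vartheta$. Locally uniformly in $\vartheta$,
$$|\partial_z^l\nabla^{l'}\ell_\vartheta|\le C(1+|x|+|z|)^{\max(l',1)}\qquad(0\le l,l'\le3). \tag{7}$$

Each $\sigma'(u_q)$, and the probability of each rating $0<y<K$, is at most $Ce^{-|u_1|}$. Since $b^*\ne0$, we also have $|z|\le C(1+|x|+|u_1|)$ near $\vartheta^*$. The information identity and (6) therefore give, near $\vartheta^*$,
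$$\mathbb E_\vartheta\big[|\nabla\ell_\vartheta|^2\mid x,z\big]\le C(1+|x|+|z|)^2e^{-|u_1|}\le C(1+|x|)^2e^{-|u_1|/2},\qquad |\dot\phi|\le C(1+|x|). \tag{8}$$

The matrix $\Omega(z)$ is positive definite, with entries $1/\{\mu_{q\wedge q'}(1-\mu_{q\vee q'})\}$. As $z\to\pm\infty$, $e^{-|z|}\Omega(z)$ tends to the matrix $(\min\{e^{\mp\eta_q},e^{\mp\eta_{q'}}\})_{q,q'}$. This is a Brownian covariance at distinct positive times, so it is positive definite too. Hence
$$c\,e^{|Z|/2}|h|\le|h|_\Omega\le C\,e^{|Z|/2}|h|,\qquad \sqrt\kappa\asymp\mathbb E\big[e^{|Z|/2}|\dot\phi|\big]. \tag{9}$$
The second relation follows from the first constraint in (3) and the choice $h=\dot\phi e_1$.

**Lemma 1.** *Let the draws in (2) be i.i.d. binary vectors with mean $\mu$, and let $f$ be $C^2$ on the unit cube.*

*(a) $\mathbb EU_kf=f(\mu)$. The number of draws has mean at most $k+0.9\sqrt k$ and a finite moment of order $9/8$.*

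*(b) There is a random variable $\Gamma$, not depending on $f$, such that $\|\Gamma\|_4\le Ck^{-5/8}$ and*
$$|U_kf-f(\mu)-\nabla f(\mu)^\top(\bar B-\mu)|\le\|f\|_{C^2}\,\Gamma.$$

*(c) If the draws are scalar and $f(0)=f(1)=0$, then $\mathbb E(U_1f)^2\le C\|f\|_{C^2}^2\,\mu$.*

*The constants do not depend on $\mu$.*

*Proof.* By Taylor's formula, the bracket in (2) is at most $C\|f\|_{C^2}|B_l'-B_l''|^2$ in absolute value. So the inequality in (b) holds with
$$\Gamma=C|\bar B-\mu|^2+C\sum_{l\text{ active}}\epsilon_l^{-1}|B_l'-B_l''|^2.$$
The moment bound for means of bounded variables and Minkowski's inequality give
$$\|\Gamma\|_4\le \frac Ck+C\sum_l\frac{\epsilon_l^{-3/4}}{k2^l}\le Ck^{-5/8}.$$

We may therefore take expectations in (2) term by term. The sum telescopes to the limit of $\mathbb Ef(\text{mean of }k2^l\text{ draws})$, which is $f(\mu)$. The expected number of extra draws is $\frac{\sqrt k}6\sum_{l\ge1}2^{-l/4}<0.9\sqrt k$. Its $L^{9/8}$ norm is at most $\sum_lk2^l\epsilon_l^{8/9}<\infty$.

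In (c), the first term of (2) vanishes and $\mathbb E(B_l'-B_l'')^4\le C\mu4^{-l}$. Hence $\|U_1f\|_2\le C\|f\|_{C^2}\sqrt\mu\sum_l\epsilon_l^{-1/2}2^{-l}$, and the series converges. ∎

**Lemma 2.** *Assume Condition 1 and work along a local sequence. Suppose that:*

- *the weights $\omega_n(x,z)$ satisfy $0\le\underline\omega\le\omega_n\le1$ with $\mathbb E[\underline\omega ss^\top]\succ0$, converge pointwise to $\omega$, and have $\sup\omega_n(1+|x|+|z|)^3=O(\log n)$;*
- *for each $n$, the $\Lambda_i$ are i.i.d. random $C^3$ functions with $\mathbb E_n[\Lambda_i(\vartheta)\mid\xi_i]=\omega_n\ell_\vartheta(\xi_i)$, whose $C^3$ norms on each compact subset of $\Theta$ are $O(\log n)$ in $L^4$;*
- *$\mathbb E_n[\nabla\Lambda_i(\vartheta_n)\nabla\Lambda_i(\vartheta_n)^\top]\to\Sigma$.*

*Let $H=\mathbb E[\omega ss^\top]$. Then the estimator in step 3 of Section 3.1 satisfies*
$$\sqrt n(\hat\vartheta-\vartheta_n)=H^{-1}\frac1{\sqrt n}\sum_i\nabla\Lambda_i(\vartheta_n)+o_P(1)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}),$$
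*and $\hat H\to H$, $\hat\Sigma\to\Sigma$ in probability.*

*Proof.* The set $\mathcal D=\{N\le N(\vartheta^*)+1\}$ is a compact convex neighborhood of $\vartheta^*$ in $\Theta$. Let $\bar\Lambda=n^{-1}\sum_i\Lambda_i$. On $\mathcal D$, the function $\nabla^2\bar\Lambda$ and its mean have Lipschitz constants $O_P(\log n)$. Chebyshev's inequality on a net of mesh $(\log n)^{-2}$ shows that their difference is uniformly $o_P(1)$. By (6),
$$-\mathbb E_n\nabla^2\bar\Lambda(\vartheta)\succeq-\mathbb E_n[\underline\omega\nabla^2\ell_\vartheta].$$
The right side converges uniformly on $\mathcal D$ to a continuous matrix function. That function is positive definite at $\vartheta^*$, and hence everywhere, because the null spaces of the Hessians do not depend on $\vartheta$. So, with probability tending to one, $\bar\Lambda$ is strongly concave on $\mathcal D$ with a fixed modulus.

The vectors $\nabla\Lambda_i(\vartheta_n)$ are centered, and Lyapunov's theorem gives $\sqrt n\,\nabla\bar\Lambda(\vartheta_n)\Rightarrow\mathcal N(0,\Sigma)$. By strong concavity, the maximizer of $\bar\Lambda$ on $\mathcal D$ is within $O_P(n^{-1/2})$ of $\vartheta_n$. With probability tending to one it is interior and is the only stationary point in $\mathcal D$, so it equals $\hat\vartheta$.

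By (7), $\vartheta\mapsto\mathbb E_\vartheta[\omega_n\nabla^2\ell_\vartheta]$ is $O(\log n)$-Lipschitz on $\mathcal D$. Therefore
$$-\mathbb E_n\nabla^2\bar\Lambda(\vartheta_n)=\mathbb E[\omega_nss^\top]+o(1)\to H.$$
A Taylor expansion of $\nabla\bar\Lambda(\hat\vartheta)=0$ now gives the expansion, and $\hat H\to H$ follows as well. Replacing $\hat\vartheta$ by $\vartheta_n$ changes $\hat\Sigma$ by $O_P(n^{-1/2}\log^2n)$. Chebyshev's inequality then gives $\hat\Sigma\to\Sigma$. ∎

#### A.3.2 Theorem 1

We have $\partial_p=(2+2\cosh z)\partial_z$, and for $l\le2$,
$$|\partial_z^l\omega_\varepsilon|\le C\omega_\varepsilon\le C\varepsilon^{-1}(1+|x|)^{-3}e^{-3|z|}.$$
By (7), the derivatives of $\omega_\varepsilon\ell_\vartheta$ of order at most two in $p$ and at most three in $\vartheta$ are bounded by $C\varepsilon^{-1}(1+|z|)^3e^{-|z|}$. The extension by zero and its $\vartheta$-derivatives are thus $C^2$ on $[0,1]$, with norms at most $C/\varepsilon\le C\log n$. Lemma 1 verifies the first two hypotheses of Lemma 2, with $\underline\omega$ the weight for $\varepsilon=1$.

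(a) Here $\omega_\varepsilon\to1$ pointwise. By Lemma 1(b),
$$\|\nabla\Lambda_i(\vartheta_n)-\omega_\varepsilon\nabla\ell_{\vartheta_n}\|_2\le C\varepsilon^{-1}k^{-1/2}\le Ck^{-1/4}\to0.$$
The second moment matrix of $\omega_\varepsilon\nabla\ell_{\vartheta_n}$ under $\mathbb E_n$ is $\mathbb E[\omega_\varepsilon^2ss^\top]+O(n^{-1/2}\log n)$, which tends to $\mathcal I$. So $\Sigma=H=\mathcal I$. By Markov's inequality, the extra draws exceed $nk$ with probability at most $k^{-1/2}$. The budget is therefore respected with probability tending to one.

(b) Here $k$ is constant and $\varepsilon$ is eventually constant. An item receives finitely many draws, so the law of its record converges in total variation along the local sequence. Fourth moments are bounded, so the third hypothesis of Lemma 2 holds. The limit $\Sigma$ does not depend on the sequence, and $\Sigma\succeq\mathbb E[\omega_\varepsilon^2ss^\top]\succ0$. The mean number of calls per item is at most $1.9k<m$, so the law of large numbers controls the budget.

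In both cases, Lemma 2 and the delta method finish the proof. ∎

#### A.3.3 Theorem 2

Let $J=\Omega^{-1}$. This is the Fisher information of one rating about its vector of cumulative logits. Call $(t,\delta)$ *admissible* if:

- $\delta\in\mathbb R^K$ has $\delta_1=0$;
- $t(y,x,z)$ is measurable and $C^1$ in $z$, with $t$ and $\dot t$ bounded;
- $|t(\xi)\mathbf 1-\delta|_J\le1$ almost surely.

**Lemma 3 (Duality).** *Under Conditions 1 and 2, for every $\kappa'\in(0,\kappa)$ there is an admissible pair with $\mathbb E[t\dot\phi]\ge\sqrt{\kappa'}$.*

*Proof.* First let $\kappa<\infty$. Consider the Banach space of functions $h$ with norm $\mathbb E|h|_\Omega$. By (9), its elements are integrable and it contains $\dot\phi e_1$. By (3), $\sqrt\kappa$ is the distance from $\dot\phi e_1$ to the subspace $\{h:\mathbf 1^\top h=0,\ \mathbb Eh=0\}$.

The Hahn–Banach theorem gives a vector function $\mathbf t$ that annihilates this subspace and satisfies $|\mathbf t|_J\le1$ almost surely and $\mathbb E[\mathbf t_1\dot\phi]=\sqrt\kappa$. Test it against $F(\xi)(e_q-e_1)$, where $F$ is bounded, centered and supported on a bounded range of $z$. This shows that $\mathbf t_q-\mathbf t_1$ is almost surely constant. Hence $\mathbf t=\mathbf t_1\mathbf 1-\delta$ with $\delta_1=0$.

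Define
$$t_0(z)=\frac{\mathbf 1^\top J\delta}{\mathbf 1^\top J\mathbf 1},\qquad \varrho(z)=\frac{(1-|t_0\mathbf 1-\delta|_J^2)_+^{1/2}}{|\mathbf 1|_J}.$$
By Pythagoras' theorem, almost surely the set of real $t$ with $|t\mathbf 1-\delta|_J\le1$ is the interval $|t-t_0|\le\varrho$. The function $t_0$ is bounded by (9). It is rational in $e^z$, so $\dot t_0$ is bounded too. Since $\dot\phi$ is integrable by (8),
$$\sqrt\kappa\le\mathbb E[t_0\dot\phi]+\mathbb E[\varrho|\dot\phi|]. \tag{10}$$
If $\kappa=\infty$, take $\delta=0$. Then $t_0=0$ and $\varrho\asymp e^{|z|/2}$, so (10) holds by (9).

The function $\varrho$ is continuous. By regularity of measures and mollification, $\mathbb E[\varrho|\dot\phi|]$ is the supremum of $\mathbb E[t_1\dot\phi]$ over smooth $t_1$ with compact support in $\{\varrho>0\}$ and $|t_1|\le\varrho$. Each pair $(t_0+t_1,\delta)$ is admissible, so (10) proves the lemma. ∎

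Let $f(y,x,z)=\{\Pr(Y=y\mid x,z)\,g(z\mid x)\}^{1/2}$. In the next lemma, $\|\cdot\|$ is the $L^2$ norm for the product of counting measure, the law of $X$ and Lebesgue measure. Condition 2 and the bound $|\dot\ell_{\vartheta^*}|\le|b^*|$ give $\|\dot f\|<\infty$.

**Lemma 4 (Information inequality).** *Assume Conditions 1 and 2. Let $(t,\delta)$ be admissible with $\Delta=\mathbb E[t\dot\phi]>0$. Put $A=2t\dot f+\dot tf$ and $m_0=\|A\|^2$. If a regular procedure has budget at most $m$ for infinitely many $n$, then its limit has variance at least $V+\Delta^2/(m+m_0)$.*

*Proof.* We reveal to the procedure a slightly displaced version of each score. The displacement reduces the information in the human labels, and the budget limits how much of it the judge can restore.

*Step 1: the displaced experiment.* Let $\lambda=\Delta/(m+m_0)$. Consider the path
$$\vartheta_\zeta=\vartheta^*+\zeta v,\qquad \eta_\zeta=\eta^*+\zeta\lambda\delta.$$
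For small $\zeta$, define $Z^\circ$ as the unique solution of $Z=Z^\circ+\zeta\lambda t(Y,X,Z^\circ)$. Let $\mathbb P_\zeta$ be the joint law, at parameter $\zeta$, of all triples $(Y_i,X_i,Z_i^\circ)$, the procedure's randomization and the answers it receives.

*Step 2: one triple.* Let $f_\zeta$ be the root density of $\xi$ at $\zeta$. A family of densities is differentiable in quadratic mean if its root density is pointwise continuously differentiable and its Fisher information is finite and continuous [22, Lemma 7.6]. By (8) this applies here, and gives $f_\zeta=f+\zeta\phi f/2+o(\zeta)$ in $L^2$.

The root density of $(Y,X,Z^\circ)$ is $\mathcal T_\zeta f_\zeta$, where
$$\mathcal T_\zeta F(y,x,z)=F(y,x,z+\zeta\lambda t)\sqrt{1+\zeta\lambda\dot t}.$$
The maps $\mathcal T_\zeta$ are isometries. They converge strongly to the identity, as one checks on continuous compactly supported functions. The same convergence holds without the square-root factor. From
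$$f(z+\zeta\lambda t)-f(z)=\zeta\lambda t\int_0^1\dot f(z+u\zeta\lambda t)\,du$$
we get $\mathcal T_\zeta f=f+\zeta\lambda A/2+o(\zeta)$. Therefore
$$\mathcal T_\zeta f_\zeta=f+\tfrac\zeta2(\phi f+\lambda A)+o(\zeta).$$

Now $fA=\partial_z(tf^2)$. Both $\phi tf^2$ and its $z$-derivative are integrable, so integration by parts gives $\langle\phi f,A\rangle=-\Delta$. The Hellinger affinity $\int\sqrt{dP\,dQ}$ between the laws of one triple at $0$ and at $\zeta$ is thus
$$1-\tfrac{\zeta^2}8\big(V-2\lambda\Delta+\lambda^2m_0+o(1)\big).$$

*Step 3: the calls.* Given its triple, an item's rating has cumulative logits
$$Z^\circ\mathbf 1-\eta^*+\zeta\lambda\big(t(Y,X,Z^\circ)\mathbf 1-\delta\big).$$
By the form (6), the Fisher information is Lipschitz in these logits wherever their gaps are bounded below. Integrate the derivative of the root probabilities along the segment from $0$ to $\zeta$. Admissibility shows that one call has affinity at least $1-\zeta^2\lambda^2(1+o(1))/8$. This is uniform over triples outside a $\mathbb P_0$-null set, and such a set contributes nothing to the affinity.

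Given the triples and the randomization, the next item queried is the same function of past answers under both laws. By backward induction over the at most $nm$ calls, these lower bounds multiply. For $\zeta=u/\sqrt n$, along the indices with budget at most $m$, we obtain
$$\liminf_n\operatorname{Aff}(\mathbb P_0,\mathbb P_\zeta)\ge e^{-u^2I_m/8},\qquad I_m=V-2\lambda\Delta+\lambda^2(m_0+m)=V-\frac{\Delta^2}{m+m_0}.$$
Note that $I_m\ge\lambda^2m>0$.

*Step 4: the variance.* We have $\nabla\psi(\vartheta^*)^\top v=V$. By regularity, $\sqrt n(\hat\psi-\psi(\vartheta^*))$ converges to $\mathcal L$ under $\mathbb P_0$ and to its translate $\mathcal L'$ by $uV$ under $\mathbb P_{u/\sqrt n}$.

Affinity does not decrease when we pass to a statistic. On $\mathbb R$ it is upper semicontinuous under weak convergence, being the infimum of $\frac12(\int F\,dP+\int F^{-1}dQ)$ over continuous $F$ bounded away from $0$ and $\infty$. Hence
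$$\int(\sqrt{d\mathcal L}-\sqrt{d\mathcal L'})^2\le u^2I_m/4.$$
Suppose $\mathcal L$ has finite variance $V'$, and let $\bar x$ be the midpoint of the two means. Cauchy–Schwarz gives
$$u^2V^2=\Big(\int(x-\bar x)\,d(\mathcal L'-\mathcal L)\Big)^2\le\frac{u^2I_m}4\cdot4\Big(V'+\frac{u^2V^2}4\Big).$$
Letting $u\to0$ yields $V'\ge V^2/I_m\ge V+\Delta^2/(m+m_0)$. ∎

*Proof of Theorem 2.* Suppose $\kappa=0$. By (9), $\dot\phi=0$ almost surely. Since $Z$ has a conditional density and $\phi$ is analytic in $z$, $\phi(y,x,z)$ does not depend on $z$ for almost every $x$. Also $\sum_y\phi(y,x,z)\Pr(Y=y\mid x,z)=0$ for every $z$.

The functions $1,\sigma(u_1),\dots,\sigma(u_K)$ are linearly independent, because the $\sigma(u_q)$ are rational in $e^{b^*z}$ with distinct poles. So the rating probabilities are linearly independent, and $\phi=0$. This contradicts $V>0$.

Lemmas 3 and 4 now give the bound on $V(m)$. They also exclude the limit $\mathcal N(0,V)$ whenever $m_n$ has a bounded subsequence. Theorem 1(a) gives the converse. ∎

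#### A.3.4 Theorem 3

Steps 1–3, up to the displayed bounds (11), (12) and (14), hold for any integer $R$ with $r<R\le m$. They use only Condition 1 and $\mathbb E|X|^2<\infty$.

*Step 1: the limit law for fixed $m$.* By Lemma 1, probe outputs and their parameter derivatives have bounded fourth moments, locally uniformly in the parameters. Moreover,
$$\mathbb E_n[\Lambda_i(\vartheta)\mid\xi_i,S_i]=\omega\ell_\vartheta(\xi_i),\qquad \mathbb E_n[W_i(\eta_n)\mid\xi_i,S_i]=0.$$
The numerator and denominator defining $e^{\hat\eta_q}$ have expectations in the ratio $e^{\eta_{n,q}}$, so $\hat\eta$ is root-$n$ consistent.

Lemma 2 and the law of large numbers show that all pilot estimates are consistent along local sequences. Each $Q_{aj}$, and its estimate, is the squared $L^2$ norm of an affine function of $w$. So the objective defining $w^*$ is strongly convex. The subspace (4) depends continuously on the nonzero vectors $(d_{aq})_a$. The estimated plan therefore converges in probability to $(w^*,\rho^*)$. By conditioning on the pilot, it suffices to treat deterministic plans converging to $(w^*,\rho^*)$.

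For such plans, the law of one item's record converges in total variation, so Lemma 2 applies with $H=H_m$. The function $W_i$ is affine in $(e^{\eta_q})_q$, and its expected slope tends to zero by (4). Replacing $\hat\eta$ by $\eta_n$ in the average of the $W_i$ thus costs $o_P(n^{-1/2})$. Consequently,
$$\sqrt n(\hat\psi-\psi(\vartheta_n))=\frac1{\sqrt n}\sum_i\big\{\nabla\psi(\vartheta^*)^\top H_m^{-1}\nabla\Lambda_i(\vartheta_n)+W_i(\eta_n)\big\}+o_P(1).$$
Lyapunov's theorem gives a centered normal limit that does not depend on the local sequence. By the variance formula for Poisson sums, its variance is
$$V_m=\mathbb E[\omega^2\phi_m^2]+\sum_{a,j}\frac{Q_{aj}(w^*)}{\rho^*_{aj}}.$$
Since $\omega^2\le\omega$, the first term is at most $\nabla\psi^\top H_m^{-1}\nabla\psi$. Using (5),
$$V_m\le V+C\operatorname{tr}(\mathcal I-H_m)+\frac{\mathcal K(w^*)^2}{m-k^2-1}, \tag{11}$$
with $C$ independent of $m$, because $H_m\to\mathcal I$.

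The limiting mean cost per item is at most $k^2+\sum_{a,j}\rho^*_{aj}c_{aj}\le m-1$. The costs have bounded moments of order $9/8$, and the pilot costs $O_P(\sqrt n)$. So the budget is respected with probability tending to one.

*Step 2: the tail pieces.* From now on $m\to\infty$. For $j\ne0$, let
$$Z_{(j)}=\min\{|j|,(Z\operatorname{sgn}j)_+\}.$$
A block of type $j$ uses at most $2e^{Z_{(j)}}$ calls in conditional expectation. For $j>0$ we have $(1+e^{-z})^{-\lceil e^j\rceil}\le\min(1,e^{z-j})$. By symmetry, $\pi_j(Z)\le e^{Z_{(j)}-|j|}$ for both signs of $j$.

On $|z-j|\le1$, the function $\pi_j$ stays in a fixed compact subinterval of $(0,1)$. There $|\dot\pi_j|$ is bounded above and below and $|\ddot\pi_j|$ is bounded, uniformly in $j$. These facts follow from $\dot\pi_j=\lceil e^j\rceil\sigma(-z)\pi_j$ for $j>0$.

Let $M_j(y,x)$ bound $|s|+|\dot s|+|\ddot s|$ on $|z-j|\le1$, and suppose it varies by at most a constant factor within each stratum. Then $\|(\phi_m)_j\|_{C^2}\le CM_j$. Lemma 1(a) and (c) give
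$$c_{aj}\le C\,\mathbb E_a\big[e^{Z_{(j)}}\big],\qquad Q_{aj}\le C\,\mathbb E_a\big[M_j^2e^{Z_{(j)}-|j|}\big].$$
Hence
$$\sum_a\sqrt{c_{aj}Q_{aj}}\le C\mathcal E_j,\qquad \mathcal E_j:=\mathbb E\big[M_j(Y,X)\,e^{Z_{(j)}-|j|/2}\big]. \tag{12}$$

Under Condition 3(i), take $M_j=C(1+|x|+|j|)$. Summing geometric series gives
$$\sum_{j\ne0}\mathcal E_j\le C\,\mathbb E\big[(1+|X|+|Z|)e^{|Z|/2}\big]<\infty.$$

For bounded $X$, let $y_j=K$ if $b^*j>0$ and $y_j=0$ otherwise. By (6), we may take $M_j=C|j|e^{-|b^*j|}$ for $y=y_j$ and $M_j=C|j|$ for other $y$. Also $\Pr(Y\ne y_j\mid X,Z)\le Ce^{-|b^*|Z_{(j)}}$. Therefore
$$\mathcal E_j\le C|j|e^{-|j|/2}\,\mathbb E\,e^{(1-|b^*|)Z_{(j)}}. \tag{13}$$
Splitting the sum at $|j|=(Z\operatorname{sgn}j)_+$ gives
$$\sum_{j\ne0}\mathcal E_j\le C+C\,\mathbb E\int_0^{|Z|}(1+u)e^{(1/2-|b^*|)u}du,$$
which is finite under Condition 3(ii).

Under either part of Condition 3, the tail pieces thus contribute $C\sum_{|j|>r}\mathcal E_j\to0$. Keeping only the term with $j$ nearest to $Z$, and using (7) when $|Z|\le1$, also shows that
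$$\mathbb E\big[e^{|Z|/2}(|s|+|\dot s|)\big]<\infty.$$
In particular, $\kappa<\infty$ by (9).

*Step 3: the core.* Fix $h$ satisfying the constraints in (3), with $h_2,\dots,h_K$ smooth and compactly supported. Such functions approach the infimum. Indeed, smooth compactly supported functions are dense in $L^1(e^{|Z|/2}d\Pr)$, and their means can be corrected by small multiples of a fixed bump function.

Let $w_q^\circ=h_q/\{\mu_1(1-\mu_q)\}$ for $q\ge2$, viewed as a Lipschitz function of $(y,x,p)$. Evaluate functions at a stratum by using its rating, its cube center and its screening frequency. All expectations in this step are restricted to $|X|\le m$. The cube center is within $C/k$ of $X$, and $\mathbb E[(\tilde p-p)^2\mid\xi]\le k^{-2}$.

Define $w_{aq}$ as $w_q^\circ(a)$ minus the constant that enforces (4). Since $\mathbb Eh_q=0$, that constant is $O(1/k)$. Thus $\|w_S-w^\circ(\xi)\|_2=O(1/k)$.

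In logit coordinates, the gradient of $P_q(\cdot;\eta^*)$ at $\mu(Z)$ is $\mu_1(1-\mu_q)(e_q-e_1)$. With $w^\circ(\xi)$ held fixed, the function $(\phi_m)_0+\sum_qw_q^\circ(\xi)P_q$ therefore has logit gradient
$$h^{(m)}=h+\big(\partial_z(\chi_0\phi_m)-\dot\phi\big)e_1.$$
Its $C^2$ norm on the cube is at most $Ce^{Cr}(1+|X|)$. Lemma 1(b), together with the bounds on $\tilde p$ and $w_S$, gives
$$\big\|\sqrt k\,T_0^w-\sqrt k\,h^{(m)\top}D^{-1}(\bar B-\mu)\big\|_2\le Ce^{Cr}k^{-1/8}\to0.$$
Given $(\xi,S)$, the linear term has second moment $\varsigma(\xi)^2$, where $\varsigma=|h^{(m)}|_\Omega$.

For large $m$, $\varsigma$ vanishes when $|z|>r+1$. As a function of $(x,p)$, it has local Lipschitz constant at most $Ce^{Cr}(1+|x|)$. Hence $\|\varsigma(\xi)-\varsigma(S)\|_2\to0$. Also $c_{a0}\le(k+\sqrt k)\Pr(S=a)$. Minkowski's inequality within strata and Cauchy–Schwarz across strata now give
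$$\sum_a\sqrt{c_{a0}Q_{a0}(w)}\le(1+o(1))\Big\{\sum_a\Pr(S=a)\varsigma(a)+o(1)\Big\}\le(1+o(1))\,\mathbb E|h^{(m)}|_\Omega+o(1). \tag{14}$$
Under Condition 3, the last moment bound of Step 2 and dominated convergence give $\mathbb E|h^{(m)}|_\Omega\to\mathbb E|h|_\Omega$.

*Step 4: conclusion.* For this $w$, the number of pairs $(a,j)$, the values $Q_{aj}(w)$ and $|w|^2$ are at most polynomial in $m$. Also $c_{aj}\le Ce^m$. The terms involving $\tau=e^{-3m}$ therefore contribute $o(1)$, and
$$\mathcal K(w^*)\le\mathcal K(w)+\tau|w|^2\le\sum_{a,j}\sqrt{c_{aj}Q_{aj}(w)}+o(1). \tag{15}$$
Combining (12), (14) and (15), and then taking the infimum over $h$, gives $\limsup_m\mathcal K(w^*)\le\sqrt\kappa$.

With $R=\lfloor m\rfloor$, the event $\omega\ne1$ forces $|X|>cm$ or $|u_1|>cm$. By (8) and $\mathbb E|X|^3<\infty$, we get $\operatorname{tr}(\mathcal I-H_m)=o(1/m)$. Since $k^2=o(m)$, (11) yields $V_m\le V+(\kappa+o(1))/m$. Theorem 2 supplies the matching lower bound. ∎

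#### A.3.5 Theorem 4

By (6),
$$\phi(K,x,z)=\sigma(-u_K)\,v^\top\mathbf x_K,\qquad \phi(0,x,z)=-\sigma(u_1)\,v^\top\mathbf x_1,$$
and $v^\top\mathbf x_q=v_bz+O(1)$ because $X$ is bounded. Let $y(z)=K$ if $b^*z>0$ and $y(z)=0$ otherwise. Differentiation gives two facts as $|z|\to\infty$, uniformly in $x$:

- the likely rating $y(z)$ has probability tending to one, and at this rating $|\dot\phi|\asymp|z|e^{-|b^*z|}$;
- the opposite rating $K-y(z)$ has probability of order $e^{-|b^*z|}$, and at this rating $\dot\phi$ tends to $v_b$ or $-v_b$ in each tail.

(a) Suppose the stated moment is infinite. Then the first fact and (9) give $\kappa=\infty$, and Theorem 2 gives $m(V(m)-V)\to\infty$. Suppose instead that it is finite. Since $|b^*|\ne1/2$, Condition 3(ii) holds and Theorem 3 applies.

(b) Let $R=\lceil(\log m)/(1-\nu_*)\rceil$, so that $e^{(1-\nu_*)R}\asymp m$.

For the lower bound, take $\delta=0$ and
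$$t=\pm c\,e^{R/2}\chi(z-R)\,\mathbf 1\{y=K-y(R)\}.$$
By (9), this pair is admissible for small $c$. With the appropriate sign, the second fact gives $\Delta\asymp e^{(1/2-\nu_*)R}$. Since $|\dot f|\le Cf$, we have $m_0\le Ce^{(1-\nu_*)R}\le Cm$. Lemma 4 yields
$$V(m)-V\ge c\,e^{(1-2\nu_*)R}/m\asymp m^{-\nu_*/(1-\nu_*)}.$$

For the upper bound, run the procedure of Appendix A.2 with this $R$. By (13), $\mathcal E_j\le C|j|e^{(1/2-\nu_*)|j|}$. With $h=\dot\phi e_1$, the bound (14) is at most $Ce^{Cr}$, which is polylogarithmic in $m$. Thus (12) and (15) give
$$\mathcal K(w^*)\le CRe^{(1/2-\nu_*)R}.$$
The first bound in (8) gives $\operatorname{tr}(\mathcal I-H_m)\le CR^2e^{-\nu_*R}$. Substituting both into (11),
$$V(m)-V\le CR^2\Big(e^{-\nu_*R}+\frac{e^{(1-2\nu_*)R}}m\Big)\le C(\log m)^2\,m^{-\nu_*/(1-\nu_*)}.\qquad∎$$
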